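# GradCAM Can Read through Walls

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convolutional network can be built so that its predictions ignore a band of the image, and GradCAM is known to highlight this dead zone anyway. We ask whether the content of the dead zone can be recovered from such explanations. We prove that it can, and we find the exact number of maps required. For stride-one ReLU networks of any depth, acting on images with $r$ color channels, $r+1$ GradCAM scores per position determine the dead zone, while $r$ maps do not. Thus two scores suffice in grayscale and four in color, whatever the size of the receptive field. This holds for almost all weights, and almost surely after training, provided that $r+1$ units are active at each position. For one convolutional layer and Gaussian class coefficients, we also give a noise-tolerant algorithm whose error decays exponentially in the number of maps, and we show that faster decay is impossible.

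## 1 Introduction

When a prediction is delivered with an explanation, the explanation is a second output of the system. Guarantees proved for the prediction need not carry over to it. For instance, a classifier can be prevented from using a sensitive part of the image by cutting the connections that come from this part. Its predictions then reveal nothing about that part, and one may hope that the same is true of its explanations.

GradCAM [2] explains a class score by a weighted sum of the activation maps of a convolutional layer, with one coefficient per map. Taimeskhanov, Sicre and Garreau [1] studied it on networks with a *wall*: the dense layers are disconnected from the bottom of the activation maps, so that a band of pixels, the *dead zone*, has no effect on the logits. For a one-layer model at initialization, they proved that GradCAM is positive in expectation on the dead zone. They observed the same behavior on a trained network.

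This shows that something crosses the wall. We ask **how much: can the hidden picture be read off the explanations, and how many of them does it take?** One may expect the answer to be large. A GradCAM value summarizes a $K\times K$ receptive field by one number, so recovering the patches one at a time requires at least $K^2$ maps. Neighboring patches overlap, but they are all measured with the same weights, and the observer does not know which ReLUs are active behind the wall.

Our main result is that **two maps per position determine a grayscale dead zone exactly, whatever the depth and the filter size, and this remains true after training.** With $r$ color channels the number is $r+1$, and it cannot be lowered. A network that provably ignores a region can therefore disclose all of it through its explanations.

### 1.1 Related work

Draelos and Carin [3] noticed that averaging gradients can make GradCAM highlight unused locations, and [1] made this precise with walls. Neither work asks what these highlights determine. Zhao et al. [4] train networks to reconstruct inputs from explanations, and report that stacking the GradCAM maps of several classes improves the attack. Their study is empirical and concerns models that see the whole input.

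Our question is also an inversion problem for a ReLU network. Puthawala et al. [5] characterize injective ReLU layers, which must at least double the dimension. Freeman and Haider [6] bound the lower Lipschitz constants of such layers. The algorithms of [7, 8] assume expansive random layers, and [9] gives uniqueness conditions in terms of active units and ranks of weight submatrices. Our exact result requires no expansion and no particular distribution of the weights, and the individual layers need not be injective.

It is a known principle that $n+1$ generic measurements identify a given point of an $n$-dimensional set (see, e.g., [10]). It does not apply directly here: because of weight sharing, the number of free parameters stays fixed while the number of unknown pixels grows. Generic invertibility under weight sharing is known for linear filter banks [11], but ReLU gates destroy the translation invariance used there. We use total positivity [12, 13] and a scaling symmetry of the filters instead.

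The passage from almost all weights to trained weights follows the idea of Crăciun and Ghoshdastidar [14]. Our algorithm is related to GLM-tron and Convotron [15, 16], with a correction term that removes the filter size from the variance.

### 1.2 Organization of the paper

Section 2 describes the model and states the exact recovery result. Section 3 treats noisy maps, and Section 4 concludes. The proofs are in the appendix.

## 2 Mathematical description

### 2.1 A masked CNN

The input is an image $\xi\in[0,1]^{r\times H\times W}$. It passes through $J$ convolutional layers with $k\times k$ filters ($k\ge2$), stride one and no padding, each followed by the ReLU $\sigma$. The numbers of channels are arbitrary, and biases are optional. The result is $\mathbf B(\xi)\in\mathbb R^{V\times h\times w}$. We call its positions $t\in[h]\times[w]$ *cells*. The vector $\mathbf B_t\in\mathbb R^V$ depends on a $K\times K$ patch of $\xi$, where $K=J(k-1)+1$.

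A non-overlapping max pooling and $L$ dense layers $\mathbf W^{(1)},\dots,\mathbf W^{(L)}$, with ReLUs in between, then produce $C$ logits. The model analyzed in [1] is the case $r=J=1$ without biases.

The *wall* fixes to zero the entries of $\mathbf W^{(1)}$ attached to some bottom rows of the pooled map, leaving at least one row connected. We write $\theta$ for the vector of all other weights. The *dead zone* is the band of pixels that feed no connected entry of the pooled map. A cell is *hidden* if its patch meets the dead zone.

### 2.2 GradCAM scores

**Definition 1 (GradCAM).** Let $\alpha_c\in\mathbb R^V$ be the average over $t$ of the gradient of logit $c$ with respect to $\mathbf B_t$. The *score* and the *GradCAM map* of class $c$ are
$$S^c_t(\xi):=\alpha_c\cdot\mathbf B_t(\xi),\qquad [\mathbf{GC}]^c_t:=\sigma\big(S^c_t(\xi)\big).$$
Cell $t$ is *lit* in map $c$ if $[\mathbf{GC}]^c_t>0$.

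Let $\mathbf D_\ell$ be the diagonal $0/1$ matrix of active units in dense layer $\ell$. The chain rule gives, as in [1, Proposition 1],
$$\alpha_{c,v}=\frac1{hw}\sum_u\big[\mathbf W^{(L)}\mathbf D_{L-1}\mathbf W^{(L-1)}\cdots\mathbf D_1\mathbf W^{(1)}\big]_{c,(v,u)},\tag{1}$$
where $u$ ranges over pooled positions. In particular, $\alpha_c$ does not depend on the dead zone.

Throughout, we set $q:=r+1$.

**Definition 2 (Rich image).** An image is *rich* for $\theta$ if it activates at least $q$ channels at each position of each convolutional layer, and at least $q$ units in each of the first $L-1$ dense layers.

### 2.3 Exact recovery

We consider an observer who knows the weights and the visible part of the image.

**Theorem 1 (Recovery from $r+1$ scores per cell).** *Assume that $W\ge(2q+1)(K-1)$. Let $\xi$ be an image whose dead zone contains no pixel equal to $0\in\mathbb R^r$. There is a Lebesgue-null set $Z$ such that the following holds for every $\theta\notin Z$ for which $\xi$ is rich.*

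*Let $\xi'$ be any image that coincides with $\xi$ outside the dead zone. If, for each hidden cell $t$, there are $q$ classes $c$ such that $S_t^c(\xi')=S_t^c(\xi)$, then $\xi'=\xi$.*

Nothing is assumed about the activations of $\xi'$, and the $q$ classes may change from cell to cell. Hence **the GradCAM maps determine the dead zone as soon as each hidden cell is lit in $r+1$ of them.** If the counterfactual maps $\sigma(-S^c)$ of [2] are also released, then any $r+1$ classes suffice, wherever they are lit.

These conditions can be checked with one forward pass and the maps themselves. They are also typical at a Gaussian initialization. For an image without black pixels, each unit is then active, and each cell lit, with conditional probability $1/2$, independently across channels and classes. By a union bound, widths and $C$ of order $r+\log(JLHW)$ are enough.

The proof is in Appendix B. Once the ReLU gates are frozen, comparing $\xi$ with $\xi'$ gives a linear system. We show that it is generically injective for every rich choice of gates, and then use a symmetry to treat the pixels separately.

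The number $r+1$ is optimal for every network.

**Proposition 1 ($r$ maps do not suffice).** *Fix any weights, any visible part, and any $r$ classes. For almost every content of the dead zone, infinitely many other contents give the same scores for these classes at all cells.*

Moreover, training avoids the exceptional set $Z$.

**Proposition 2 (Trained weights).** *Train the network on a finite dataset by finitely many steps of stochastic gradient descent, with the cross-entropy or square loss. Allow momentum, weight decay and finitely many augmentations, and let the learning rates be $\eta$ times a fixed schedule. For all $\eta$ outside a countable set, if the initial weights have a density, then so do the trained weights.*

Thus Theorem 1 applies almost surely to the trained network. Both propositions are proved in Appendix D.

## 3 Reconstruction from noisy maps

Theorem 1 is a uniqueness statement for exact values. We now give an algorithm that tolerates errors, for the model of [1].

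### 3.1 Setting

Take $r=J=1$, no biases, and $h,w\ge2k$. Let $\mathbf F\in\mathbb R^{V\times k^2}$ be the matrix of filters, scaled so that $\|\mathbf F\|_{\rm op}=1$. The filters are arbitrary, subject to
$$\|\mathbf m-\mathbf m'\|^2\le\kappa\,\|\sigma(\mathbf F\mathbf m)-\sigma(\mathbf F\mathbf m')\|^2\qquad\text{for all }\mathbf m,\mathbf m'\in[0,1]^{k^2}.\tag{2}$$
We assume that the coefficients $\alpha_c\sim\mathcal N(\mu_c,\Sigma_c)$ are independent and satisfy, after a common rescaling,
$$\nu^{-1}\mathrm{Id}\preceq\Sigma_c,\qquad \Sigma_c+\mu_c\mu_c^\top\preceq\mathrm{Id}.\tag{3}$$
We allow nonzero means to accommodate a Gaussian last layer trained by gradient descent on the square loss. Each trained row is then an affine function of its initial value, and $\nu$ depends on the training.

Border pixels lie in few patches, so we use weights
$$\omega_{(i,j)}\propto\min(i,h+1-i,k)\,\min(j,w+1-j,k),\qquad n_p:=\sum_{t\ni p}\omega_t,$$
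where $t\ni p$ means that the patch of cell $t$ contains pixel $p$. We normalize so that $\sum_pn_p=1$, and set $\|e\|_n^2:=\sum_pn_pe_p^2$. The $n_p$ are constant at distance at least $2k$ from the border, and never smaller than $(HW)^{-3}$.

### 3.2 The decoder

Let $\Phi$ be the standard Gaussian distribution function, and set
$$\gamma:=\Phi(-2\sqrt\nu),\qquad\delta:=\gamma^2/16,\qquad\eta:=\delta/(168\nu).$$
The decoder starts from the image $x=0$ and reads the maps one at a time.

For class $c$, put $\beta:=\Sigma_c^{-1}(\alpha_c-\mu_c)$. At cell $t$, let $y$ be the observed value and $x_t$ the current patch. Compute
$$\hat b:=\sigma(\mathbf Fx_t),\quad s:=\|\hat b\|,\quad \hat z:=\alpha_c\cdot\hat b,\quad \psi(u):=\int_0^u\min\big(1,\sigma(u')/s\big)\,du',$$
$$R_t:=\psi(y)-\psi(\hat z),\qquad \rho:=\psi'(y)-\psi'(\hat z),\qquad \vartheta:=\frac{\gamma\,\sigma(\hat z-y)}{2s},$$
and $g_t:=R_t\beta-(\rho+\vartheta)\hat b$. When $s=0$, take $\psi=\sigma$ and $\rho=\vartheta=0$. Then replace $x$ by $x+\eta\,\mathcal Ag$, clipped to $[0,1]$, where
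$$(\mathcal Ag)_p:=\frac1{n_p}\sum_{t\ni p}\omega_t\,(\mathbf F^\top g_t)_{p-t}$$
and $p-t$ is the offset of $p$ in the patch of $t$. Each map costs one convolution and one transposed convolution. The visible pixels are not used.

### 3.3 Results

**Theorem 2 (Exponentially accurate reconstruction).** *Assume (2) and (3). Suppose that each entry of map $c$ is observed with an error of at most $\varepsilon$, which may depend on $\alpha_1,\dots,\alpha_c$. Then the output $x$ of the decoder satisfies*
$$\big(\mathbb E\|x-\xi\|_n^2\big)^{1/2}\le \exp(-\lambda_\nu C/\kappa)+\Lambda_\nu\,\kappa\,\varepsilon,$$
*where $\lambda_\nu:=\eta\delta/2$ and $\Lambda_\nu:=6\sqrt\nu/\delta$ depend only on $\nu$.*

**For given $\kappa$ and $\nu$, the bound does not depend on the filter size, the number of filters, or the image size.** When $\varepsilon=0$, Markov's inequality shows that $O_\nu(\kappa\log HW)$ maps recover every pixel of an 8-bit image after rounding, with high probability. The proof is in Appendix C. Its constants are crude, so the theorem gives a scaling law rather than a practical estimate of $C$.

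In the setting of [1], the rate is optimal up to the constant in the exponent.

**Proposition 3 (Optimality at initialization).** *Let $L=1$, and let the filters and the free weights be i.i.d. $\mathcal N(0,\tau^2)$.*

1. *Condition (3) holds with $\nu=1$. There are absolute constants $a,A>0$ such that, if $V\ge Ak^2$, then (2) holds with $\kappa=256$ with probability at least $1-e^{-aV}$.*
2. *For any filters, every estimator $x$ computed from the weights and the $C$ noiseless maps satisfies $\sup_\xi\mathbb E\|x-\xi\|_n^2\ge2^{-C}/4$.*

## 4 Conclusion

A wall protects the dead zone from the logits, but $r+1$ GradCAM scores per position determine it completely, and this number is sharp. In the one-layer model, the content can also be recovered efficiently and stably. By contrast, HiResCAM [3] depends only on the visible part and discloses nothing behind the wall.

Our results assume access to the weights. They do not cover padding, or pooling between convolutional layers, and so do not apply to the VGG model trained in [1]. Finding the right number of maps for such networks, and extending Theorem 2 to $J>1$, remain open.

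## A Technical results

**Lemma 1 (Generic linear forms).** *Let $\mathbb K_0\subset\mathbb K$ be fields. Let $u_0,\dots,u_r$ be vectors over $\mathbb K_0$, and let $a_1,\dots,a_q$ be vectors over $\mathbb K$ whose entries are algebraically independent over $\mathbb K_0$. If $u$ is in the $\mathbb K$-span of the $u_j$ and $a_i\cdot u=0$ for all $i$, then $u=0$.*

*Proof.* Extract a basis $u'_1,\dots,u'_d$ from the $u_j$, so that $d\le q$. Then $\det(a_i\cdot u'_j)_{i,j\le d}$ is a nonzero polynomial over $\mathbb K_0$ in the entries of the $a_i$. It is therefore a nonzero element of $\mathbb K$. ∎

**Lemma 2 (Gaussian divergence).** *Let $\alpha\sim\mathcal N(\mu,\Sigma)$ with $\Sigma\succeq\nu^{-1}\mathrm{Id}$, and let $\beta=\Sigma^{-1}(\alpha-\mu)$. For every Lipschitz vector field $X=X(\alpha)$,*
$$\mathbb E(\beta\cdot X-\operatorname{div}X)^2\le\nu\,\mathbb E\|X\|^2+\mathbb E\|\nabla X\|_F^2.$$

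*Proof.* For smooth $X$, two integrations by parts give the classical identity
$$\mathbb E(\beta\cdot X-\operatorname{div}X)^2=\mathbb E[X^\top\Sigma^{-1}X]+\mathbb E\sum_{u,v}\partial_uX_v\,\partial_vX_u.$$
Apply Cauchy–Schwarz to the last sum. The general case follows by mollification. ∎

**Lemma 3 (Border weights).** *For every cell $t$, $\ \omega_t\sum_{p\in t}n_p^{-1}\le16$.*

*Proof.* This quantity is scale invariant and factorizes over the two axes. It suffices to prove the bound $4$ in one dimension, with $\omega_i=\min(i,h+1-i,k)$.

For $p<k$ we have $n_p=p(p+1)/2$, so these pixels contribute at most $i\sum_{p\ge i}2/(p(p+1))=2$. The pixels $p>h$ are symmetric. Since $h\ge2k$, no patch meets both groups.

For $k\le p\le h$, $n_p$ is a sum of $k$ consecutive terms of a concave sequence. It is smallest at the ends, where it equals $k(k+1)/2$. These pixels contribute at most $2k^2/(k(k+1))<2$. ∎

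## B Proof of Theorem 1

**Freezing the gates.** Suppose that $\xi'\ne\xi$ satisfies the assumptions. Consider the topmost row in which the two images differ, and the strip of $K$ rows that ends with it. This strip feeds one row of hidden cells, which we index by $j\in[w]$. On the strip, $\xi'=\xi+e$, where $e\neq0$ is supported on the bottom row.

We index each position of each layer by the top-left pixel of its receptive field. If there are biases, we view them as filter weights applied to auxiliary inputs, one per position and layer, whose true value is $1$. An *input* consists of the pixels of the strip and these auxiliary values. Let $x^\star$ be the input given by $\xi$.

A *pattern* $P$ prescribes the active channels at every position of every convolutional layer on the strip. Given $P$, replace each ReLU by multiplication by the prescribed $0$ or $1$. Fix also the matrices $\mathbf D_\ell$, which are common to $\xi$ and $\xi'$, and the $q$ classes used at each cell. The $qw$ selected scores of an input $x$ are then $N_Px$, where the entries of the matrix $N_P$ are polynomials in $\theta$. Let $M_P$ be the restriction of $N_P$ to the pixels of the bottom row. If $P$ and $P'$ are the patterns of $\xi$ and $\xi'$, then
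$$M_{P'}\,e=(N_P-N_{P'})\,x^\star.\tag{4}$$

There are finitely many choices of row, patterns, matrices $\mathbf D_\ell$ and classes. We may therefore fix one choice, in which $P$ and the $\mathbf D_\ell$ are rich. It suffices to prove that (4) has no nonzero solution for almost every $\theta$. From now on the weights are indeterminates, and we work over the field $\mathbb K=\mathbb R(\theta)$.

Each $\mathbf D_\ell$ has at least $q$ nonzero entries. By (1), the dense weights can be chosen so that $(\alpha_{c,v})$ is any given matrix of rank at most $q$. In particular, the entries of any $q$ of the vectors $\alpha_c$ are algebraically independent over the field generated by the convolutional weights.

**Inverting a window.** A *window* is a set of $Q:=q(K-1)$ consecutive pixel columns. It contains the receptive fields of $r(K-1)$ cells. The block of $M_P$ that maps the bottom pixels of the window to the selected scores of these cells is square, of size $rq(K-1)$.

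**Lemma 4.** *For every window, this block of $M_P$ is invertible over $\mathbb K$.*

*Proof.* We exhibit real weights for which the determinant is nonzero. Keep only the two bottom corners of each filter. The system splits according to the column index modulo $k-1$, so we may assume that $k=2$. Layer $\ell$ then has $m_\ell=qJ-\ell$ positions, where layer $0$ consists of the pixels with their $r$ channels.

Define each layer as follows.

1. A position with activations $(b_u)$ emits the $2q$ numbers $\sum_uu^ib_u$, for $0\le i<2q$.
2. List all emitted numbers in order, discard the first $q$ and the last $q$, and cut the rest into blocks of length $2q$.
3. An active channel $v$ at position $j$ of the next layer reads block $j$ with weights $(v^i)_{0\le i<2q}$.

Block $j$ consists of the last $q$ numbers from position $j$ and the first $q$ from position $j+1$, so this is a convolution of width two. Finally, take $\alpha_{c,v}=\sum_{0\le i<q}c^iv^i$, which has rank at most $q$.

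Our matrix is now a product of order-preserving coordinate selections and block-diagonal matrices with rectangular Vandermonde blocks. All minors of a Vandermonde matrix with increasing positive nodes are positive [12]. Hence a minor of a block-diagonal factor is positive if it selects equally many rows and columns in each block, and is zero otherwise. By the Cauchy–Binet formula, the determinant is a sum of nonnegative terms. It remains to find a positive one.

Take $T=rqJ$ tokens, and place token $i$ at position $\lceil im_\ell/T\rceil$ in layer $\ell$. Each pixel holds exactly $r$ tokens, and each position of layer $J$ holds exactly $q$. Every position holds at most $q$, because $T/m_\ell\le q$. From one layer to the next, $im_\ell/T$ decreases by $i/T\in(0,1]$, so each token stays in place or moves one step to the left.

Assign distinct active channels to the tokens at each position, which is possible because $P$ is rich. Assign distinct emitted numbers to them as well, among the first $q$ for those that move and among the last $q$ for those that stay. No discarded number is used, since the tokens of layer $\ell+1$ lie in $[m_{\ell+1}]$. These choices select equally many rows and columns in every block, and give a positive term. ∎

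**Recovering one pixel.** The next lemma makes no assumption on $P'$.

**Lemma 5.** *Fix a cell and a bottom corner $p$ of its receptive field. Let $x$ be a real input with $x_p\ne0$, and let $x'$ be obtained by adding $s\in\mathbb K^r$ to pixel $p$. If $N_{P'}x'$ and $N_Px$ agree at this cell, then $s=0$.*

*Proof.* Among the positions of layer $\ell$ that feed the cell, exactly one sees $p$. Let $b_\ell$ be its activation vector and $\mathbf m_\ell$ its incoming patch, including any auxiliary input, computed from $(P,x)$. Define $b'_\ell$ and $\mathbf m'_\ell$ likewise from $(P',x')$. Note that $b_{\ell-1}$ is a subvector of $\mathbf m_\ell$, and that $b_0=x_p$.

The vector $\mathbf m_\ell$ involves only weights below layer $\ell$. If it is nonzero, then so is its product with each filter of layer $\ell$. By induction from $b_0\neq0$, we get $(b_\ell)_v\ne0$ for every channel $v$ active in $P$.

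The vector $b'_J-b_J$ has the form $u_0+\sum_{i=1}^rs_iu_i$, where the $u_i$ involve only convolutional weights. It is orthogonal to $q$ of the $\alpha_c$, so it vanishes by Lemma 1.

Now suppose that $b'_\ell=b_\ell$ with $\ell\geq1$. Every channel active in $P$ at this position has a nonzero value, and so is also active in $P'$. Hence at least $q$ filters of layer $\ell$ are orthogonal to $\mathbf m'_\ell-\mathbf m_\ell$. This vector again has the form $u_0+\sum_is_iu_i$, where the $u_i$ now involve only weights below layer $\ell$. Lemma 1 gives $\mathbf m'_\ell=\mathbf m_\ell$, and so $b'_{\ell-1}=b_{\ell-1}$. Descending to layer $0$ gives $s=0$. ∎

**Separating the pixels.** Consider the real vector space
$$E:=\{x\text{ a real input}:\ (N_P-N_{P'})x\in\operatorname{Im}_{\mathbb K}M_{P'}\}.$$
Suppose first that $x^\star\notin E$. Then some row vector of polynomials annihilates $M_{P'}$ but not the right-hand side of (4). So (4) is solvable only on the zero set of a nonzero polynomial, and we are done. We now assume that $x^\star\in E$.

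For nonzero reals $z_1,z_2$, multiply every filter weight at offset $(o_1,o_2)\in\{0,\dots,k-1\}^2$ by $z_1^{o_1}z_2^{o_2}$, leaving the biases unchanged. This substitution is an automorphism of $\mathbb K$ that fixes the $\alpha_c$. By induction over the layers, it has the same effect as multiplying the input at position $(i,j)$ by $z_1^iz_2^j$ and dividing the output at position $(i,j)$ by $z_1^iz_2^j$. This is true for every pattern. Hence $E$ is invariant under these multiplications of the input.

The functions $(z_1,z_2)\mapsto z_1^iz_2^j$ are linearly independent. It follows that $E$ contains the restriction of $x^\star$ to each single position $(i,j)$.

Composing the first-layer filters with a matrix $G\in GL_r(\mathbb R)$ shows in the same way that $E$ is invariant under applying $G$ to all pixels. By subtraction, $E$ contains the input equal to $(G-\mathrm{Id})x^\star_p$ at pixel $p$ and zero elsewhere. For $p$ in the bottom row, $x_p^\star\ne0$, so these vectors span $\mathbb R^r$. Thus $E$ contains every input supported on the bottom pixels, which means that
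$$\operatorname{Im}M_P\subset\operatorname{Im}M_{P'}.$$
Restrict this inclusion to the cells of a window. By Lemma 4, the square block of $M_{P'}$ is onto, and therefore invertible.

Since windows cover all columns, $M_{P'}$ is injective. Each $x\in E$ thus has a unique solution $e(x)$ of $M_{P'}e=(N_P-N_{P'})x$, and $e(x)$ is linear in $x$. Invertibility of the blocks also gives:
$$\text{if }x\text{ vanishes on a window, then so does }e(x).\tag{5}$$

**Conclusion.** Let $Q\le j\le W-Q$. Split $x^\star=x_{<j}+x_j+x_{>j}$ by columns. All three parts are in $E$.

Applying (5) to the windows that start and end at column $j$ gives $e(x_{<j})_j=e(x_{>j})_j=0$. By (5) again, $e(x_j)$ vanishes on columns $j+1,\dots,j+Q$. Within the receptive field of cell $j$, it therefore perturbs only the bottom-left corner, and Lemma 5 gives $e(x_j)_j=0$. Hence $e(x^\star)_j=0$.

We have found $W-2Q+1\ge K$ consecutive columns on which $e(x^\star)$ vanishes. The next column on either side is then the only perturbed column of some receptive field, and lies on its edge. Lemma 5, applied to $x^\star$, shows that $e(x^\star)$ vanishes there too. Repeating this gives $e(x^\star)=0$.

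So the right-hand side of (4) is identically zero. Some maximal minor of $M_{P'}$ is a nonzero polynomial, and outside its zero set (4) forces $e=0$. ∎

## C Proof of Theorem 2

**Notation.** Condition on the first $c-1$ steps. Write $\alpha=\alpha_c$ and $e=\xi-x$, and assume for now that map $c$ is exact. At cell $t$, set $b:=\sigma(\mathbf F\xi_t)$, $z:=\alpha\cdot b$ and $\Delta=\Delta_t:=b-\hat b$. By (2),
$$\mathcal D:=\sum_t\omega_t\|\Delta_t\|^2\ge\|e\|_n^2/\kappa.$$
The definition of $\mathcal A$ and Jensen's inequality give
$$\langle e,\mathcal Ag\rangle_n=\sum_t\omega_t\langle\mathbf Fe_t,g_t\rangle,\qquad\|\mathcal Ag\|_n^2\le\sum_t\omega_t\|\mathbf F^\top g_t\|^2.\tag{6}$$
Since $y=\sigma(z)$, we have $R_t=\psi(z)-\psi(\hat z)$. Its gradient in $\alpha$ is $\nabla R_t=\psi'(z)\Delta+\rho\hat b$. Therefore
$$g_t=(R_t\beta-\nabla R_t)+(\psi'(z)\Delta-\vartheta\hat b).\tag{7}$$
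The first bracket has mean zero by Gaussian integration by parts. Each of $|R_t|$, $s|\rho|$ and $2s\vartheta/\gamma$ is at most $|\alpha\cdot\Delta|$, and $\mathbb E(\alpha\cdot\Delta)^2\le\|\Delta\|^2$ by (3).

**Mean progress.** We claim that $\mathbb E\langle\mathbf Fe_t,g_t\rangle\ge\delta\|\Delta\|^2$. If $\Delta=0$ then $g_t=0$, so assume that $\Delta\neq0$.

Since $\sigma$ is nondecreasing and $1$-Lipschitz, $\langle\mathbf Fe_t,\Delta\rangle\ge\|\Delta\|^2$. Since $\hat b\ge0$ and $\mathbf F\xi_t\le b$ coordinatewise, $-\langle\mathbf Fe_t,\hat b\rangle\ge s(s-\|b\|)$. Thus
$$\mathbb E\langle\mathbf Fe_t,g_t\rangle\ge\mathbb E[\psi'(z)]\,\|\Delta\|^2+\mathbb E[s\vartheta]\,(s-\|b\|).\tag{8}$$
By (3), $\mathbb P(\alpha\cdot u\ge1)\ge\gamma$ for every unit vector $u$. Using also $\sigma(\hat z-y)\ge\sigma(\hat z)-y$, we obtain
$$\mathbb E[\psi'(z)]\ge\gamma\min(1,\|b\|/s),\qquad\tfrac\gamma2(\gamma s-\|b\|)\le\mathbb E[s\vartheta]\le\tfrac\gamma2\|\Delta\|.$$
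There are three cases.

- If $\|b\|\ge s$, the right side of (8) is at least $(\gamma-\gamma/2)\|\Delta\|^2$.
- If $\gamma s/2\le\|b\|<s$, its second term is nonnegative and its first is at least $\gamma^2\|\Delta\|^2/2$.
- If $\|b\|<\gamma s/2$, its second term is at least $\gamma^2s^2/8$, while $\|\Delta\|^2\le\|b\|^2+s^2\le2s^2$.

This proves the claim. By (6), $\mathbb E\langle e,\mathcal Ag\rangle_n\ge\delta\mathcal D$.

**Second moment.** Write $\mathcal Ag=U'+U''$ according to (7). By (6), $\mathbb E\|U''\|_n^2\le4\mathcal D$.

Let $\mathbf F_o$ be the column of $\mathbf F$ at offset $o$. Then
$$n_pU'_p=\beta\cdot X_p-\operatorname{div}X_p,\qquad X_p:=\sum_{t\ni p}\omega_tR_t\,\mathbf F_{p-t}.$$
Distinct cells see $p$ at distinct offsets, so $X_p$ is $\mathbf F$ applied to a vector with entries $\omega_tR_t$. This is the step that removes the filter size. Since $\|\mathbf F\|_{\rm op}=1$, Lemma 2 gives
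$$\mathbb E(n_pU'_p)^2\le\sum_{t\ni p}\omega_t^2\big(\nu\,\mathbb ER_t^2+\mathbb E\|\nabla R_t\|^2\big)\le(\nu+4)\sum_{t\ni p}\omega_t^2\|\Delta_t\|^2.$$
Dividing by $n_p$, summing over $p$ and applying Lemma 3 yields $\mathbb E\|U'\|_n^2\le16(\nu+4)\mathcal D$. As $\nu\ge1$,
$$\mathbb E\|\mathcal Ag\|_n^2\le(32\nu+136)\mathcal D\le168\,\nu\mathcal D.$$
With our choice of $\eta$, it follows that
$$\mathbb E\|e-\eta\mathcal Ag\|_n^2\le\|e\|_n^2-\eta\delta\mathcal D\le(1-\eta\delta/\kappa)\|e\|_n^2.$$

**Noise.** Changing $y$ by at most $\varepsilon$ changes $\mathbf F^\top g_t$ by at most $\varepsilon(\|\mathbf F^\top\beta\|+2)$ in norm. We have $\mathbb E\|\mathbf F^\top\beta\|^2\le\nu k^2$ and $\sum_t\omega_t=k^{-2}$. By (6), the change in $\mathcal Ag$ has root mean square norm at most $3\sqrt\nu\,\varepsilon$.

Clipping can only reduce the error. By Minkowski's inequality, the root mean square error $\mathcal E_c$ after $c$ maps satisfies
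$$\mathcal E_c\le\Big(1-\frac{\eta\delta}{2\kappa}\Big)\mathcal E_{c-1}+3\eta\sqrt\nu\,\varepsilon,\qquad\mathcal E_0\le1.$$
Iterating proves the theorem. ∎

## D Proofs of the propositions

**Proposition 1.** Let the dead zone have $d$ rows. With the visible part fixed, the $\alpha_c$ are fixed, and the scores are piecewise affine functions of the $rdW$ values in the dead zone. Only $rdw<rdW$ of the scores vary. Around almost every point this map is affine, and its linear part has a nontrivial kernel. ∎

**Proposition 2.** Freeze all discrete choices made during training: batches, augmentations, ReLU gates and pooling maximizers. For each of the finitely many choices, the final weights are a real-analytic function $\Psi(\theta_0,\eta)$ of the initial weights and of $\eta$, with $\Psi(\cdot,0)=\mathrm{id}$.

The analytic function $\eta\mapsto\det\partial_{\theta_0}\Psi(0,\eta)$ equals $1$ at $\eta=0$, so it has countably many zeros. Discard these zeros for every $\Psi$. For the remaining $\eta$, the Jacobian determinant of $\Psi(\cdot,\eta)$ is a nonzero analytic function. So $\Psi(\cdot,\eta)$ is a local diffeomorphism outside a null set, and preimages of null sets are null. The preimage of a null set under the actual training map is contained in a finite union of such preimages. ∎

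**Proposition 3.** By (1), the $\alpha_c$ are independent, centered and isotropic, so $\nu=1$.

Let $f_v$ be the filters before normalization. As observed in [6], $|\sigma(u)-\sigma(u')|\ge|u-u'|/2$ whenever $u+u'\ge0$. For $\mathbf m\ne\mathbf m'$, consider the set
$$\{f:\ f\cdot(\mathbf m+\mathbf m')\ge0,\ \ |f\cdot(\mathbf m-\mathbf m')|\ge\tau\|\mathbf m-\mathbf m'\|/2\}.$$
By the symmetry $f\mapsto-f$, it has probability at least $\Phi(-1/2)>0.3$. These sets form a class of VC dimension $O(k^2)$.

We apply the VC uniform deviation bound and the norm bound for Gaussian matrices [17]. For $V\ge Ak^2$, with probability at least $1-e^{-aV}$, every such set contains at least $V/4$ filters and $\|\mathbf F\|_{\rm op}\le2\tau\sqrt V$. On this event,
$$\|\sigma(\mathbf F\mathbf m)-\sigma(\mathbf F\mathbf m')\|^2\ge\frac{\tau^2V}{64}\|\mathbf m-\mathbf m'\|^2,$$
which gives $\kappa=256$ after normalization.

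For the lower bound, compare the black image with the white image. All maps of the black image vanish. All cells of the white image have the same activation vector, so its $C$ maps vanish with probability at least $2^{-C}$. On this event the estimator returns the same $x$ for both images, and $\|x\|_n^2+\|x-\mathbf 1\|_n^2\ge1/2$. One of the two risks is therefore at least $2^{-C}/4$. ∎
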